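# A Short Proof of Logarithmic Regret for Multi-player Bandits with Heterogeneous Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study players who share a set of arms without a controller and whose mean rewards are unknown and player-dependent. The main theorem of Tibrewal, Patchala, Hanawal and Darak states that their algorithm ESE1, which knows neither the horizon nor the sub-optimality gap, satisfies an explicit logarithmic regret bound. We show that this cannot be proved for ESE1 as printed, because its rule for locking the accuracy can cause linear regret. We therefore remove the lock and let a confidence test end each exploitation phase. The analysis then needs only one application of Hoeffding's inequality. With the original exploration and signaling parameters, the claimed bound holds for all large horizons. With doubling parameters, it holds for every horizon with its original constants, and its term exponential in the inverse gap is not needed.

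## I. Introduction

When several radios share a set of channels, the quality of a channel may depend on who uses it. The best use of the network is then a maximum-weight assignment of radios to channels. The radios have to learn this assignment and agree on it using only the channels themselves. This note gives a short proof that they can do so with logarithmic regret.

### A. Multi-Player Setting and the Regret Bound

Consider $N$ players, $K$ arms and a unique optimal assignment. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps between it and another assignment. The algorithm ESE1 of Tibrewal et al. [1] runs in epochs of exploration, signaling and exploitation, and has a parameter $\beta\in(0,1)$. With $D=\Delta_{\min}^{-2/\beta}$, their main theorem [1, Thm. 4] asserts that its regret over $T$ rounds is at most

$$
\begin{aligned}
B_\beta(T):={}&16N^2K\Delta_{\max}(D+1)^\beta\,(D+\log T)\\
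&+N^2K\Big(\log_2 (8N)+\tfrac{\beta}{2}\log_2(D+1)\Big)(D+\log T)\\
&+(1+\Delta_{\max})e^{D+1}+3NK\Delta_{\max}\log T .
\end{aligned}\tag{1}
$$

The significance of the theorem is that the players need to know neither $T$ nor $\Delta_{\min}$.

### B. Approach and Contributions

ESE1 raises its accuracy until the estimated gap looks large, and then locks the accuracy forever. The argument in [1] uses one perturbation bound for the best assignment and another for the second best. It then locates the locking epoch and bounds each of the three phases before and after it.

We instead fix all sample sizes in advance and let the data decide only how long to exploit. There is no locking epoch to locate, and every estimate is an average of a deterministic number of samples. The results are as follows.

- We prove the bound (1), for all $T$ and all $\beta$, for a lock-free version of ESE1 that we call ESE-T (Theorem 2). The probabilistic argument consists of Lemma 1 and Theorem 1. The only outside result it uses is Hoeffding's inequality.
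- We show that some change to the algorithm is unavoidable. For every $\beta$, ESE1 has linear regret on an instance with two players and two arms (Theorem 3). Thus we prove the guarantee claimed in [1], in the same model and with the same prior knowledge, but for the repaired algorithm.

**Organization of paper:** Section II fixes the model and Section III proves the concentration lemma. Section IV gives the algorithm and its analysis. Section V contains the counterexample, Section VI treats initialization, and Section VII concludes. The parameter substitutions are in the Appendix.

### C. Related work

Near-logarithmic and polylogarithmic bounds for heterogeneous rewards were obtained in [2] and [3]; see [4] for a survey. The M-ETC-Elim algorithm of Boursier et al. [5] eliminates candidate assignments. It has regret $O(N^3K\log T/\Delta_{\min})$ when the optimum is unique, but it takes $T$ as input. The BEACON algorithm of Shi et al. [6] needs neither $T$ nor uniqueness, and has regret $\tilde O(N^2K\log T/\Delta_{\min})$. Its analysis has to handle a batched combinatorial UCB rule, a separate random counter for each player–arm pair, and a differential code for the estimates. Both results depend on the gap more favorably than (1), and we do not reprove them. Our argument uses none of these devices.

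The closest idea is the single-learner Global Confidence Bound algorithm of Lin et al. [7]. It exploits when the estimated gap between the two best actions exceeds a time-dependent confidence width. Our test is a version of theirs, with the rounding error of signaling included in the width. Chaudhuri and Tewari [8] estimate the gap once and then fix the schedule, much as ESE1 does. However, they use the horizon to make the probability of a bad estimate at most $1/T$.

The exploration and signaling phases below are those of [1]. The initialization combines musical chairs [9], the indexing step of [1], and the idea from [10] of running until success is detected.

## II. Model and Setup

We use the model of [1], with $N\le K$ and $K\ge2$. The reward of player $n\in[N]$ on arm $k\in[K]$ lies in $[0,1]$ and has mean $\mu_{n,k}$. Rewards are i.i.d. over rounds. In each round a player either plays one arm or observes one arm. Players who play the same arm detect a collision and earn nothing. An observer earns nothing, but learns whether the arm was played.

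An assignment is an injective map $\pi:[N]\to[K]$. Its value on a matrix $A$ is $f(A,\pi)=\sum_n A_{n,\pi(n)}$. We assume that $M=\{\mu_{n,k}\}$ has a unique best assignment $\pi^*$. The gaps $\Delta_{\min}$ and $\Delta_{\max}$ are the minimum and maximum of $f(M,\pi^*)-f(M,\pi)$ over $\pi\ne\pi^*$.

The *loss* of a round is $f(M,\pi^*)$ minus the sum of the means of the collision-free plays. It always lies in $[0,N]$, and it is at most $\Delta_{\max}$ when the players play an assignment. The regret $R(T)$ is the expected total loss in rounds $1,\dots,T$. We write $\log$ for the natural logarithm.

As in [1, Thm. 4], we count rounds from the moment when the players know $N$ and hold distinct indices $1,\dots,N$. Section VI removes this assumption.

## III. Optimal Allocation with an Estimated Matrix

Hoeffding's inequality [11] states that if $Y_1,\dots,Y_r$ are independent and each lies in an interval of length one, then

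$$\Pr\Big\{\sum_i (Y_i-\mathbb E Y_i)\ge z\Big\}\le e^{-2z^2/r}\qquad\text{for all } z\ge0.$$

Suppose that each player holds $m$ samples of every arm, and that her samples are independent. Let $\bar\mu_{n,k}$ be the sample means. Let $\hat M=\{\hat\mu_{n,k}\}$ consist of their first $b$ binary digits, where $1$ is written as $0.11\ldots$. Thus $0\le\bar\mu_{n,k}-\hat\mu_{n,k}\le2^{-b}$.

Let $\hat\pi$ be a best assignment on $\hat M$, and put

$$
\hat\Delta=f(\hat M,\hat\pi)-\max_{\pi\ne\hat\pi}f(\hat M,\pi),\qquad
\epsilon(u)=N\left(\sqrt{\frac{2\log u}{m}}+2^{-b}\right).
\tag{2}
$$

**Lemma 1.** *For each real $u\ge1$, both of the following hold with probability at least $1-NK/u^2$:*

*(a) $\hat\Delta>\Delta_{\min}-\epsilon(u)$;*

*(b) if $\hat\Delta>\epsilon(u)$, then $\hat\pi=\pi^*$.*

*Proof:* Let $y=\sqrt{2\log u/m}$. Fix a player $n$ and an arm $k\ne\pi^*(n)$. By Hoeffding's inequality with $r=2m$ and $z=my$, the inequality

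$$\bar\mu_{n,\pi^*(n)}-\bar\mu_{n,k}>\mu_{n,\pi^*(n)}-\mu_{n,k}-y$$

fails with probability at most $e^{-my^2}=u^{-2}$. So it holds for all such pairs $(n,k)$ with probability at least $1-NK/u^2$. Assume that it does.

Truncation lowers the left side by at most $2^{-b}$. Given $\pi\ne\pi^*$, take $k=\pi(n)$ and sum over the players with $\pi(n)\ne\pi^*(n)$. This gives

$$f(\hat M,\pi^*)-f(\hat M,\pi)>\Delta_{\min}-\epsilon(u)\qquad\text{for all }\pi\ne\pi^*.\tag{3}$$

If the right side is negative, (a) holds because $\hat\Delta\ge0$. Otherwise (3) forces $\hat\pi=\pi^*$ and gives (a) directly. For (b), if $\hat\pi\ne\pi^*$, then (3) gives $\hat\Delta\le f(\hat M,\hat\pi)-f(\hat M,\pi^*)<\epsilon(u)$. ∎

## IV. Algorithm for Regret Minimization

### A. Algorithm

Part (b) of the lemma suggests exploiting in round $t$ as long as $\hat\Delta>\epsilon(t)$. Fix sequences of positive integers $T_s(l)$ and $T_b(l)$, and set $m_l=T_s(1)+\dots+T_s(l)$. Let $\epsilon_l(\cdot)$ be the function in (2) with $m=m_l$ and $b=T_b(l)$.

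> **Algorithm 1: Explore-Signal-Exploit with a Test (ESE-T), for player $n$**
>
> For epochs $l=1,2,\dots$:
>
> 1. **Exploration.** For $KT_s(l)$ rounds, play the arms $n,n+1,\dots$ cyclically modulo $K$. Average all $m_l$ exploration samples of each arm.
> 2. **Signaling.** In order of index, each player sends the first $T_b(l)$ binary digits of each of her $K$ averages. She plays arm 1 to send a one and does not play to send a zero, while the others observe arm 1. This takes $NKT_b(l)$ rounds.
> 3. From the transmitted matrix, compute $\hat\pi_l$ and $\hat\Delta_l$ as in (2), breaking ties by a fixed common rule.
> 4. **Exploitation.** While the current round $t$ satisfies $\hat\Delta_l>\epsilon_l(t)$, play arm $\hat\pi_l(n)$.

All players hold the same matrix and the same clock, so they leave step 4 together. That step may be empty. It is always finite, since $\epsilon_l(t)$ increases to infinity with $t$. We regard the algorithm as running forever, so that every epoch is defined.

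Whether a round is used for exploration is decided before its rewards are drawn. The arm that a player uses in her $j$-th exploration round is fixed in advance, and no collision occurs there. Her exploration samples are therefore independent, and Lemma 1 applies to every epoch.

### B. Regret Analysis

**Theorem 1.** *Let $T\ge1$, and let $L$ be any positive integer such that*

$$\epsilon_L(T)+\epsilon_L(\sqrt T)\le\Delta_{\min}.\tag{4}$$

*Then the regret of ESE-T satisfies*

$$R(T)\le K\Delta_{\max}m_L+N^2K\Big(1+\sum_{l=1}^L T_b(l)\Big)+\Delta_{\max}\sum_{l=1}^L\frac{N}{m_l}.\tag{5}$$

*Proof:* The first $L$ epochs contain $Km_L$ exploration rounds, each with loss at most $\Delta_{\max}$. They contain $NK\sum_{l\le L}T_b(l)$ signaling rounds, each with loss at most $N$.

Epoch $l$ can exploit in round $t$ only if $t>Km_l$ and $\hat\Delta_l>\epsilon_l(t)$. By Lemma 1(b) with $u=t$, the probability that it does so with $\hat\pi_l\ne\pi^*$ is at most $NK/t^2$. The expected exploitation loss of epoch $l$ is thus at most

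$$\Delta_{\max}\sum_{t>Km_l}\frac{NK}{t^2}\le\Delta_{\max}\frac{N}{m_l}.$$

Finally, apply Lemma 1(a) to epoch $L$ with $u=\sqrt T$. By (4), we have $\hat\Delta_L>\epsilon_L(T)$ with probability at least $1-NK/T$. In that case the test of epoch $L$ passes for every $t\le T$, so no later epoch starts by round $T$. Later epochs therefore contribute at most $NT\cdot NK/T=N^2K$. ∎

Only the choice of parameters remains.

**Theorem 2.** *The regret of ESE-T is bounded as follows.*

*i) Let $\beta\in(0,1)$ and use the parameters of [1, Thm. 4], namely $T_s(l)=\lceil16N^2l^\beta\rceil$ and $T_b(l)=\lceil\log_2(4Nl^{\beta/2})\rceil$. Then, as $T\to\infty$,*

$$R(T)\le(6+o(1))\,N^2K\Delta_{\max}\Delta_{\min}^{-2}\log T .$$

*In particular, $R(T)\le B_\beta(T)$ for all large $T$.*

*ii) Choose $T_s(l)$ so that $m_l=32N^22^l$, and let $T_b(l)=\lceil\log_2(16N)+l/2\rceil$. Put $H=\max\{1,\Delta_{\min}^{-2}\}$. Then, for every $T\ge1$,*

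$$R(T)\le16N^2K\Delta_{\max}H\log T+2N^2K\log_2(8N)\sqrt{H\log T}+\Delta_{\max}.\tag{6}$$

*Moreover, $R(T)\le B_\beta(T)$ for every $T\ge1$ and every $\beta\in(0,1)$.*

Neither choice uses $T$ or the gaps. Both parts follow from Theorem 1 by taking $m_L$ of order $N^2H\log T$. The Appendix gives the calculation in full.

## V. Regret of ESE1 with the Lock

In epoch $l$, ESE1 performs steps 1–3 with an accuracy $\eta_l$, written $\epsilon(l)$ in [1]. It uses $T_s(l)=\lceil16N^2/\eta_l^2\rceil$ and $T_b(l)=\lceil\log_2(4N/\eta_l)\rceil$, and then exploits for $\lceil e^l\rceil$ rounds. Here we have rounded phase lengths up. The accuracy is $\eta_l=l^{-\beta/2}$ up to the first epoch with $\hat\Delta_l>2\eta_l$, and it is constant from then on.

**Theorem 3.** *For every $\beta\in(0,1)$ there is an instance with $N=K=2$, independent Bernoulli rewards and a unique optimal assignment on which ESE1 has $\liminf_{T\to\infty}R(T)/T>0$.*

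*Proof:* Consider first the run in which the player–arm pairs $(1,1)$ and $(2,2)$ always yield 1 and the other two pairs always yield 0. Since $T_b(l)\ge3$, this run has $\hat\Delta_l\ge7/4$ in every epoch. It therefore locks at a finite epoch that depends only on $\beta$. Let $b$ be the locked number of digits, and let $w=2^{-b}\le1/8$.

Now take Bernoulli rewards with means

$$M=\begin{pmatrix}\frac12+0.9w&\frac12+1.1w\\[2pt] \frac12+0.1w&\frac12+0.9w\end{pmatrix}.$$

The diagonal assignment is the unique optimum, with gap $0.6w$. All means lie in $(0,1)$. So with some probability $p>0$, the finitely many samples drawn up to the locking epoch agree with the run above, and ESE1 locks at $b$ digits.

On this event, the strong law of large numbers shows that almost surely the transmitted matrix is eventually

$$\begin{pmatrix}\frac12&\frac12+w\\[2pt] \frac12&\frac12\end{pmatrix}.$$

Its unique optimum is the off-diagonal assignment. Since the fraction of rounds spent on exploitation tends to one, the average loss tends to $0.6w$ on this event. Losses are nonnegative, so Fatou's lemma gives $\liminf R(T)/T\ge0.6wp$. ∎

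*Remark 1.* The proof in [1] uses that the locked accuracy is smaller than $\Delta_{\min}$. This is justified only when the estimates in the locking epoch are accurate, and the probability that they are not does not decrease with $T$.

*Remark 2.* Letting $T_b(l)$ keep growing after the lock does not restore (1). There would then be of order $\log T\log\log T$ signaling rounds, and on the instance above each has loss at least $1/2$.

## VI. Orthogonalization Without a Horizon

We now drop the assumption that the players start with indices and know $N$.

**Lemma 2.** *Players who know only $K$ can learn $N$, obtain distinct indices and finish simultaneously, without error, in at most $3NK$ rounds in expectation.*

*Proof:* All players start unsettled and repeat the following pair of rounds.

1. Each settled player plays her own arm. Each unsettled player plays a uniformly random arm, and settles there if she has no collision.
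2. Unsettled players play arm 1, and settled players observe it.

Settled players hold distinct arms. Nobody plays in the second round exactly when all are settled, so everyone learns this at the same time. Then $K$ further rounds follow. In the $k$-th of them, the owner of arm $k$, if there is one, plays it while the others observe it. This reveals the occupied arms, and hence $N$ and each player's rank.

Whatever the others choose, at least one arm is free. A given unsettled player therefore settles with probability at least $1/K$ in each pair of rounds. The expected number of pairs is thus at most $NK$, and the expected duration is at most $2NK+K\le 3NK$. ∎

Start ESE-T and its clock when this procedure ends. Since losses lie in $[0,N]$, the bounds of Theorems 1 and 2 then hold unconditionally after adding $3N^2K$.

## VII. Conclusion

The lock in ESE1 complicates the analysis and can also cause linear regret. Once a confidence test ends each exploitation phase, the single inequality (3) shows both that a wrong assignment is rarely exploited and that exploration stops in time. This yields the bound claimed in [1] without knowledge of the gap or the horizon.

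## Appendix: Proof of Theorem 2

Write $x=\log T$. By (2), the left side of (4) equals

$$(1+\sqrt2)\,N\sqrt{x/m_L}+2N\,2^{-T_b(L)}.\tag{7}$$

We also use that $(D+1)^\beta\ge\max\{1,D^\beta\}=H$.

*Proof of i):* Let $L$ be the first epoch with $m_L\ge6N^2x/\Delta_{\min}^2$. Then $L\to\infty$ as $T\to\infty$, and (7) is at most $(1+\sqrt2)\Delta_{\min}/\sqrt6+o(1)$. Since $(1+\sqrt2)^2<6$, condition (4) holds for large $T$.

We have $m_l\sim16N^2l^{1+\beta}/(1+\beta)$. Hence $m_L\sim6N^2x/\Delta_{\min}^2$, the series $\sum_l1/m_l$ converges, and $\sum_{l\le L}T_b(l)=O(L\log L)=o(x)$. Substituting in (5) gives the stated bound. For large $T$ it is below the first term of (1).

*Proof of ii):* Suppose first that $x<4$. Then $T<55<Km_1$, so every round is an exploration round. Convexity gives $e^x\le1+32x$ on $[0,4]$. Since $K\ge2$,

$$R(T)\le\Delta_{\max}e^x\le\Delta_{\max}+16N^2K\Delta_{\max}Hx .$$

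This implies both (6) and $R(T)\le B_\beta(T)$.

Now let $x\ge4$, and define the integer $L\ge1$ by $2^{L+1}\le Hx<2^{L+2}$. Then

$$8N^2Hx<m_L\le16N^2Hx\qquad\text{and}\qquad 2^L>H.$$

So (7) is at most

$$\Big(\frac{1+\sqrt2}{\sqrt8}+\frac18\Big)\frac1{\sqrt H}<\frac1{\sqrt H}\le\Delta_{\min},$$

and Theorem 1 applies. The first term of (5) is at most $16N^2K\Delta_{\max}Hx$. The last is at most $\Delta_{\max}$, since $\sum_l N/m_l\le1/32$.

For the middle term, let $c=\log_2(8N)\ge3$. Then $T_b(l)\le c+2+l/2\le c\,(5/3+l/6)$ and $1\le c/3$, so

$$1+\sum_{l=1}^LT_b(l)\le c\,\frac{L^2+21L+4}{12}\le c\,2^{(L+3)/2}\le2c\sqrt{Hx}.$$

The second inequality is checked directly for $L=1,2,3$. For $L\ge3$, increasing $L$ by one multiplies the quadratic by at most $1.4<\sqrt2$. This proves (6).

It remains to compare (6) with (1). We claim that $2\sqrt{Hx}\le D+x$. If $\Delta_{\min}\le1$, then $H\le D$, and the claim follows from the AM–GM inequality. If $\Delta_{\min}>1$, then $H=1$, and $2\sqrt x\le x$ because $x\ge4$. Hence the three terms of (6) are at most the first three terms of (1), respectively. ∎
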